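# Exact Reformulation and Complexity of Wasserstein Distributionally Robust Second-Order Stochastic Dominance Constraints with Polyhedral Data

Claude

*Autonomous unpublished manuscript*

The distributionally robust second-order stochastic dominance constrained problem (DRSSDCP) over a type-1 Wasserstein ball is currently solved through sequences of approximations. We study the setting in which the conservative approximation of Peng and Delage is a linear program: piecewise linear concave performance functions, a polytope support, and an $\ell_1$ or $\ell_\infty$ transportation cost. We show that the dominance constraint is then exactly equivalent to finitely many, possibly exponentially many, second-order cone constraints. Let $\kappa$ be the smaller of two numbers: the dimension of the uncertainty, and the total number of non-box support constraints and reference pieces. On rational inputs of length $I$, the constraint can be decided exactly in time $I^{O(\kappa)}$. Over a polytope of decisions, the problem can be solved to accuracy $\delta$ in both objective and constraint in time $(I+\log(1/\delta))^{O(\kappa)}$. These times are polynomial for a box support and a linear reference, in any dimension and for any sample size. In the other direction, an exact linear programming reformulation need not exist, and exact semidefinite ones can require superpolynomial size. For unrestricted $\kappa$, verifying the constraint is coNP-complete with two observations, and the exponent $O(\kappa)$ has the optimal order under the exponential time hypothesis.

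*Key words*: Robust stochastic dominance, Wasserstein ambiguity set, second-order cone programming, exact reformulation, computational complexity

## 1. Introduction

Second-order stochastic dominance (SSD) expresses the unanimous preference of risk-averse expected utility maximizers (Hadar and Russell 1969). Dentcheva and Ruszczyński (2003) made it a constraint of optimization models: a controlled performance $f(\boldsymbol x,\boldsymbol\xi)$ must dominate a reference $f_0(\boldsymbol\xi)$. When the distribution of $\boldsymbol\xi$ is ambiguous, one can require dominance under every distribution in a set $\mathcal P$ (Dentcheva and Ruszczyński 2010).

For example, an investor with estimated mean returns $\hat{\boldsymbol\mu}$ and a benchmark portfolio $\boldsymbol x_0$ may solve

$$\underset{\boldsymbol x\ge0,\ \mathbf 1^\top\boldsymbol x=1}{\text{maximize}}\ \hat{\boldsymbol\mu}^\top\boldsymbol x\quad\text{subject to}\quad\boldsymbol\xi^\top\boldsymbol x\succeq^{\mathbb P}_{(2)}\boldsymbol\xi^\top\boldsymbol x_0\quad\forall\mathbb P\in\mathcal P.$$

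Peng and Delage (2024) take $\mathcal P$ to be a type-1 Wasserstein ball around an empirical distribution. The constraint then involves a continuum of thresholds, each with its own Wasserstein multiplier. Their main reformulation result (their Theorem 2) partitions the thresholds into cells, freezes the multiplier on each cell, and gives a finite conservative approximation. They regard the original problem as seemingly intractable and leave its complexity undetermined.

We replace this approximation by an exact reformulation and determine when the problem is tractable. Throughout, the performance functions are piecewise linear concave, the support is a polytope, and the norm is $\ell_1$ or $\ell_\infty$. The parameter $\kappa$ is the smaller of the dimension of $\boldsymbol\xi$ and the total number of non-box support constraints and reference pieces. Our contributions are the following.

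- On the modeling side, the dominance constraint is equivalent to finitely many linear and three-dimensional second-order cone constraints (Theorem 1). Their number may be exponential. No constraint qualification is needed.

- On the algorithmic side, the constraint can be checked and separated exactly in polynomial time whenever $\kappa$ is bounded. Over a polytope of decisions, a solution with objective error and constraint violation at most $\delta$ can then be found in time polynomial in the input length and $\log(1/\delta)$ (Theorem 2). The models in the numerical study of Peng and Delage have $\kappa=1$, and for them the solution can be made exactly feasible (Corollary 1).

- On the approximation side, we give a fixed instance whose feasible set is not polyhedral. On it, the conservative approximation loses at least $1/(8K^2)$ for every partition into $K$ cells, however it is chosen (Proposition 1).

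- On the complexity side, verifying the constraint is coNP-complete when $\kappa$ is unrestricted. The exponent of the running time must grow linearly with $\kappa$ under the exponential time hypothesis, and exact semidefinite representations can require superpolynomial size (Theorem 3).

Section 2 discusses earlier work, and Section 3 introduces the model. Sections 4 and 5 contain the reformulation and the algorithm. Section 6 gives the lower bounds, and Section 7 concludes. The proofs are in the Appendix.

**Notation:** Vectors and matrices are in boldface, $[N]:=\{1,\dots,N\}$, and $t^+:=\max\{t,0\}$. Complexity statements concern rational data in the Turing model. The letter $I$ denotes the binary length of the input, including the point $\boldsymbol x$ when one is tested. Constants in exponents are absolute.

## 2. Literature Review

For a known discrete distribution, an SSD constraint need only be imposed at the finitely many values of the reference (Dentcheva and Ruszczyński 2003). This remains true when only the controlled performance is ambiguous, and it gives the exact linear programs of Sehgal and Mehra (2020) and of Peng and Delage (2024, Proposition 9). The argument fails when the ambiguity also moves the reference, which is the case studied here.

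For this case, Guo et al. (2017) discretize a moment-based ambiguity set, and Kozmík (2019) derives conservative approximations for restricted Wasserstein sets. The closest works are Peng and Delage (2024) and Mei et al. (2022). The former refines upper and lower bounding problems until a prescribed gap is reached. The latter proves quantitative convergence, under constraint qualifications, for a sampling lower bound and a nonconvex split-and-dual upper bound. We know of no earlier exact finite reformulation, polynomial-time exact feasibility test, or hardness result for this problem. For neighboring Wasserstein models, Hsieh and Gan (2026) give an exponential-size exact reformulation of portfolio selection with a fixed utility, and Fiechtner and Blanchet (2025) prove hardness of regret optimization.

Several of our tools come from other areas. Dey et al. (2019) show that the convex hull of one bipartite bilinear constraint is second-order cone representable by reducing it to low-dimensional pieces, and Theorem 1 is similar in spirit. Counting vertices of low-dimensional projections through hyperplane arrangements follows Gritzmann and Sturmfels (1993) and Onn and Rothblum (2004). Enumerating them by linear programming follows Lassez and Lassez (1992). Encoding digit strings on a parabola is the idea behind the hardness proofs of Pardalos and Vavasis (1991) and Matsui (1996), and our grouping of digits resembles the $k$-SUM argument of Pătraşcu and Williams (2010). The semidefinite lower bound is a reduction to Lee et al. (2015).

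## 3. Preliminaries

### 3.1. The Data-Driven DRSSDCP

The following assumptions hold throughout.

**Assumption 1.** *The set $\mathcal X$ is nonempty and convex. The support is*
$$\Xi=\{\boldsymbol\xi\in\mathbb R^m:\ \boldsymbol\xi^-\le\boldsymbol\xi\le\boldsymbol\xi^+,\ \boldsymbol A\boldsymbol\xi\le\boldsymbol h\},$$
*where the bounds are finite and $\boldsymbol A$ has $r\ge0$ rows. It contains the observations $\hat{\boldsymbol\xi}_1,\dots,\hat{\boldsymbol\xi}_M$.*

**Assumption 2.** *We have $f(\boldsymbol x,\boldsymbol\xi)=\min_{n\in[N]}\{\boldsymbol a_n(\boldsymbol x)^\top\boldsymbol\xi+b_n(\boldsymbol x)\}$, with $\boldsymbol a_n,b_n$ affine, and $f_0(\boldsymbol\xi)=\min_{l\in[N_0]}\{\boldsymbol a_l^{0\top}\boldsymbol\xi+b_l^0\}$.*

**Assumption 3.** *The norm $\|\cdot\|$ is $\ell_1$ or $\ell_\infty$. The ambiguity set $\mathcal P$ consists of the distributions on $\Xi$ that can be coupled with the empirical distribution $\hat{\mathbb P}$ at expected distance at most $\epsilon>0$.*

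Thus $\kappa:=\min\{m,\ r+N_0\}$, which involves neither $M$ nor $N$. Define

$$g(\boldsymbol x,\boldsymbol\xi,t):=(t-f(\boldsymbol x,\boldsymbol\xi))^+-(t-f_0(\boldsymbol\xi))^+=\min\{f_0(\boldsymbol\xi),t\}-\min\{f(\boldsymbol x,\boldsymbol\xi),t\},$$

$$L(\boldsymbol x,t):=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[g(\boldsymbol x,\boldsymbol\xi,t)],\qquad V(\boldsymbol x):=\sup_{t\in\mathbb R}L(\boldsymbol x,t).$$

For a tolerance $\phi\ge0$, we study

$$\text{[DRSSDCP]}\qquad\underset{\boldsymbol x\in\mathcal X}{\text{minimize}}\ \boldsymbol c^\top\boldsymbol x\quad\text{subject to}\quad V(\boldsymbol x)\le\phi. \tag{1}$$

Its optimal value is denoted by $\mathrm{OPT}$, and is $+\infty$ if (1) is infeasible. The case $\phi=0$ is robust SSD itself. The case $\phi>0$ is the relaxation that Peng and Delage use in computations.

The function $V$ is convex, and $L$ is 1-Lipschitz in $t$. Write $\mathcal T=[t_{\min},t_{\max}]:=f_0(\Xi)$. As a function of $t$, $g$ is nondecreasing below $f_0(\boldsymbol\xi)$ and nonincreasing above it. Hence $V(\boldsymbol x)=\max_{t\in\mathcal T}L(\boldsymbol x,t)$.

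### 3.2. Duality and the Conservative Approximation

Wasserstein duality for a continuous loss on a compact support (Mohajerin Esfahani and Kuhn 2018, Gao and Kleywegt 2023) gives

$$L(\boldsymbol x,t)=\inf_{\lambda\ge0}H(\boldsymbol x,t,\lambda),\qquad H(\boldsymbol x,t,\lambda):=\lambda\epsilon+\frac1M\sum_{i\in[M]}\max_{\boldsymbol\xi\in\Xi}\big\{g(\boldsymbol x,\boldsymbol\xi,t)-\lambda\|\boldsymbol\xi-\hat{\boldsymbol\xi}_i\|\big\}. \tag{2}$$

Theorem 2 of Peng and Delage (2024) uses a partition $\mathcal T_1,\dots,\mathcal T_K$ of $\mathcal T$. On each cell it fixes $\lambda$ and bounds the maxima in (2) by affine functions of $t$. Every decision that it accepts therefore satisfies

$$\forall k\in[K]\ \ \exists\lambda_k\ge0:\qquad H(\boldsymbol x,t,\lambda_k)\le\phi\quad\forall t\in\mathcal T_k. \tag{3}$$

## 4. An Exact Conic Reformulation

We leave the threshold continuous and let the atoms of the worst-case distribution move with it.

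### 4.1. Atoms That Move with the Threshold

For each observation, consider the polytope

$$\mathcal Q_i:=\{\boldsymbol v=(\boldsymbol\xi,y,d):\ \boldsymbol\xi\in\Xi,\ \ t_{\min}\le y\le f_0(\boldsymbol\xi),\ \ \|\boldsymbol\xi-\hat{\boldsymbol\xi}_i\|\le d\le D\},$$

where $D:=\|\boldsymbol\xi^+-\boldsymbol\xi^-\|$. The *gain* of $\boldsymbol v$ for a piece $n\in[N]$ is $y-\boldsymbol a_n(\boldsymbol x)^\top\boldsymbol\xi-b_n(\boldsymbol x)$. We add a piece $N+1$ with gain $y-t$ and $\boldsymbol a_{N+1}:=\mathbf 0$. Each piece determines a *shadow*

$$\mathcal S_{in}(\boldsymbol x):=\{(y,\ d,\ \boldsymbol a_n(\boldsymbol x)^\top\boldsymbol\xi):(\boldsymbol\xi,y,d)\in\mathcal Q_i\}\subset\mathbb R^3.$$

A finite set $\mathcal V_{in}\subset\mathcal Q_i$ *covers* this shadow if its image contains all vertices of the shadow.

**Definition 1 (Tracks).** A finite set $\mathcal V_{in}\subset\mathcal Q_i$ generates two kinds of affine maps from an interval into $\mathcal Q_i$, called *tracks*.

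1. Each $\boldsymbol v\in\mathcal V_{in}$ gives the constant map $t\mapsto\boldsymbol v$ on $[y(\boldsymbol v),t_{\max}]$.
2. Each pair $\boldsymbol v,\boldsymbol v'\in\mathcal V_{in}$ with $y(\boldsymbol v)<y(\boldsymbol v')$ gives a map on $[y(\boldsymbol v),y(\boldsymbol v')]$. It sends $t$ to the point of the segment $[\boldsymbol v,\boldsymbol v']$ with $y=t$.

Let the disjoint sets $\mathcal J_i$ index the tracks generated by $\mathcal V_{i1},\dots,\mathcal V_{i,N+1}$. Track $j$ has domain $J_j$ and coordinates $(\boldsymbol\xi_j(t),y_j(t),d_j(t))$. Its gain $G_j(\boldsymbol x,t)$ is computed with the piece that generated it, and is affine in each of $\boldsymbol x$ and $t$. Put $\mathcal J_i(t):=\{j\in\mathcal J_i:t\in J_j\}$.

**Lemma 1.** *Suppose that each $\mathcal V_{in}$ covers $\mathcal S_{in}(\boldsymbol x)$. For all $t\in\mathcal T$ and $\lambda\ge0$, the sets $\mathcal J_i(t)$ are nonempty and*

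$$H(\boldsymbol x,t,\lambda)=\lambda\epsilon+\frac1M\sum_{i\in[M]}\max_{j\in\mathcal J_i(t)}\{G_j(\boldsymbol x,t)-\lambda d_j(t)\}. \tag{4}$$

*In particular, the infimum in (2) is attained.*

### 4.2. Eliminating the Multiplier and the Threshold

Take $\mathcal V_{in}$ to be the vertex set of $\mathcal Q_i$, which covers the shadows for every $\boldsymbol x$. For a selection $\sigma=(j_1,\dots,j_M)\in\prod_i\mathcal J_i$, define

$$J_\sigma:=\bigcap_iJ_{j_i},\qquad G_\sigma:=\frac1M\sum_iG_{j_i}-\phi,\qquad d_\sigma:=\frac1M\sum_id_{j_i}-\epsilon.$$

For all selections $\sigma$ and $\tau$, consider the conditions

$$G_\sigma(\boldsymbol x,t)\le0\qquad\forall t\in J_\sigma\text{ with }d_\sigma(t)\le0, \tag{5a}$$

$$d_\tau(t)G_\sigma(\boldsymbol x,t)-d_\sigma(t)G_\tau(\boldsymbol x,t)\le0\qquad\forall t\in J_\sigma\cap J_\tau\text{ with }d_\sigma(t)\le0\le d_\tau(t). \tag{5b}$$

Index the nonvacuous conditions by a finite set $\mathcal K$. Each has the form $R_k(\boldsymbol x,t)\le0$ for all $t\in[t_k^-,t_k^+]$. The interval is independent of $\boldsymbol x$, and $R_k$ is affine in $\boldsymbol x$ and at most quadratic in $t$. Define the affine functions

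$$R_k^\pm(\boldsymbol x):=R_k(\boldsymbol x,t_k^\pm),\qquad R_k^0(\boldsymbol x):=2R_k\Big(\boldsymbol x,\frac{t_k^-+t_k^+}2\Big)-\frac{R_k^-(\boldsymbol x)+R_k^+(\boldsymbol x)}2.$$

**Theorem 1 (Exact reformulation).** *Under Assumptions 1–3, for every $\phi\ge0$, problem (1) has the same feasible decisions and optimal value as*

$$\begin{aligned}
\underset{\boldsymbol x\in\mathcal X,\ \boldsymbol\omega}{\text{minimize}}\quad&\boldsymbol c^\top\boldsymbol x\\
\text{subject to}\quad&R_k^0(\boldsymbol x)\le\omega_k&&\forall k\in\mathcal K,\\
&\big\|\big(2\omega_k,\ R_k^-(\boldsymbol x)-R_k^+(\boldsymbol x)\big)\big\|_2\le-R_k^-(\boldsymbol x)-R_k^+(\boldsymbol x)&&\forall k\in\mathcal K.
\end{aligned} \tag{6}$$

*If $\mathcal X$ is polyhedral, this is a finite second-order cone program.*

## 5. A Polynomial-Time Solution Scheme for Bounded $\kappa$

Problem (6) is large for two reasons. The polytope $\mathcal Q_i$ can have exponentially many vertices even when $\Xi$ is a box, and the number of selections is exponential in $M$. We remove both obstacles when testing a given decision.

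### 5.1. Separating the Dominance Constraint

For a given $\boldsymbol x$, Lemma 1 needs only the vertices of the shadows.

**Lemma 2.** *Each shadow has at most $(m+r+N_0)^{O(\kappa)}$ vertices. For rational $\boldsymbol x$, covering sets can be computed in time $I^{O(\kappa)}$, and their points have binary length polynomial in $I$.*

Selections can be avoided because the observations interact in (4) only through the two scalars $t$ and $\lambda$. Some optimal $\lambda$ is either zero or a value at which two tracks tie. This leads to the following procedure, whose details are in Appendix A.4.

**Algorithm 1** Exact separation at $\boldsymbol x$

1. Compute covering sets and their tracks.
2. List the candidate multipliers: $\lambda(t)\equiv0$, and the ratios $(G_j-G_{j'})/(d_j-d_{j'})$ for tracks of the same observation with $d_j\not\equiv d_{j'}$.
3. Split $\mathcal T$ so that, on each open piece, every candidate is defined and both $\lambda(t)$ and $H(\boldsymbol x,t,\lambda(t))-\phi$ have constant sign. Here $H$ is evaluated by (4).
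4. Test $L(\boldsymbol x,t)\le\phi$ at $t_{\min}$ and at one rational point of each piece.
5. Accept $\boldsymbol x$ if all tests succeed. Otherwise, return a worst-case distribution at a violated threshold.

### 5.2. Solving the DRSSDCP

**Theorem 2 (Running time).** *Suppose that Assumptions 1–3 hold with rational data, and let $\phi\ge0$.*

*(a) For rational $\boldsymbol x$, Algorithm 1 decides exactly whether $V(\boldsymbol x)\le\phi$ in time $I^{O(\kappa)}$. If the constraint fails, it returns a violating threshold, a violating distribution in $\mathcal P$, and a linear inequality that separates $\boldsymbol x$ from $\{V\le\phi\}$.*

*Suppose also that $\mathcal X$ is a polytope given by rational inequalities, and let $\delta\in(0,1)$.*

*(b) In time $(I+\log(1/\delta))^{O(\kappa)}$, one can either establish that (1) is infeasible or find $\hat{\boldsymbol x}\in\mathcal X$ with $V(\hat{\boldsymbol x})\le\phi+\delta$ and $\boldsymbol c^\top\hat{\boldsymbol x}\le\mathrm{OPT}+\delta$.*

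*(c) Suppose that the feasible set of (1) contains a Euclidean ball of known radius $\varrho\in(0,1)$ within the affine hull of $\mathcal X$. Then an exactly feasible $\hat{\boldsymbol x}$ with $\boldsymbol c^\top\hat{\boldsymbol x}\le\mathrm{OPT}+\delta$ can be found in time $(I+\log(1/\delta)+\log(1/\varrho))^{O(\kappa)}$.*

The next corollary covers the resource allocation and portfolio models solved by Peng and Delage.

**Corollary 1.** *In the setting of Theorem 2(b), let $\Xi$ be a box and let $f_0$ be affine. Suppose that $\phi>0$ and that $f_0=f(\boldsymbol x_0,\cdot)$ for some $\boldsymbol x_0\in\mathcal X$. Then an exactly feasible, $\delta$-optimal decision can be computed in time polynomial in $I$ and $\log(1/\delta)$.*

## 6. Limits of Reformulations and Algorithms

### 6.1. Embedding a Bilinear Inequality

All our lower bounds use the following construction.

**Lemma 3.** *Let $\mathcal Z=\{\boldsymbol z\ge0:\mathbf 1^\top\boldsymbol z=1,\ \boldsymbol C\boldsymbol z\le0\}$. Let $u,w,s$ be linear forms with $0\le u,w\le1$ and $|s|\le1$ on $\mathcal Z$. The coefficients of $s$ may be affine in $\boldsymbol x\in\mathcal X$. For either norm, one can construct in polynomial time an instance of (1) with $M=2$, $N=N_0=1$, $\epsilon=1/2$, $\phi=0$, and $r$ equal to three plus the number of rows of $\boldsymbol C$, such that for each $\boldsymbol x\in\mathcal X$:*

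1. *if $uw\le s$ on $\mathcal Z$, then $V(\boldsymbol x)\le0$;*
2. *if $uw-s\ge\Delta>0$ at some point of $\mathcal Z$, then $V(\boldsymbol x)\ge\Delta/4$.*

### 6.2. Linear Programs Do Not Suffice

**Proposition 1.** *For either norm, there is an instance with $m=4$, $M=2$, $N=N_0=1$, and $\phi=0$ whose feasible set is*

$$\{\boldsymbol x\in[0,1]^2:\sqrt{x_1}+\sqrt{x_2}\ge1\}.$$

*This set is not the projection of a polyhedron. If one fixes $x_2=1/4$ and minimizes $x_1$, then $\mathrm{OPT}=1/4$, while every decision satisfying (3) for some partition into $K$ cells has $x_1\ge1/4+1/(8K^2)$.*

On this instance, any refinement scheme based on (3) needs at least $(8\delta)^{-1/2}$ cells to reach accuracy $\delta$. Theorem 2(c) gives a feasible decision of the same accuracy in time polynomial in $\log(1/\delta)$.

### 6.3. Hardness for Unrestricted $\kappa$

The exponential time hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $q$ variables cannot be solved in time $O(2^{cq})$.

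**Theorem 3 (Lower bounds).** *Fix either norm and let $M=2$, $N=1$, and $\phi=0$. Consider two families of instances: those with an affine reference ($N_0=1$), and those with a box support ($r=0$).*

*(a) In each family, deciding whether $V(\boldsymbol x)\le0$ is coNP-complete. Unless P = NP, the guarantee of Theorem 2(b) cannot be achieved on either family in time polynomial in $I$ and $\log(1/\delta)$.*

*(b) Under ETH, there is $c>0$ such that, for every sufficiently large fixed $k_0$, neither family restricted to $r+N_0\le k_0$ can be decided in time $O(I^{ck_0})$.*

*(c) For every $k\ge2$, the first family contains an instance of length polynomial in $k$ with the following property. If its feasible set is a linear image of an affine section of the cone of $p\times p$ positive semidefinite matrices, then $p\ge2^{\Omega(k^{2/13})}$.*

Part (c) is unconditional. Since second-order cones are sections of semidefinite cones of the same order, (6) cannot in general be replaced by a second-order cone representation of polynomial size.

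## 7. Concluding Remarks

Under Assumptions 1–3, the robust dominance constraint has an exact finite conic description. It can be tested in polynomial time when $\kappa$ is bounded. Either a general polytope support or a reference with many pieces is enough to make the test coNP-complete.

The approximation of Peng and Delage also applies to nonpolyhedral supports and other norms, which our results do not cover. Our running times are theoretical, and we report no numerical experiments. It remains open whether box supports with affine references admit an exact conic formulation of polynomial size, and whether the optimization guarantee extends to the Euclidean norm.

## References

Dentcheva, D., Ruszczyński, A., 2003. Optimization with stochastic dominance constraints. SIAM Journal on Optimization 14 (2), 548–566.

Dentcheva, D., Ruszczyński, A., 2010. Robust stochastic dominance and its application to risk-averse optimization. Mathematical Programming 123 (1), 85–100.

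Dey, S. S., Santana, A., Wang, Y., 2019. New SOCP relaxation and branching rule for bipartite bilinear programs. Optimization and Engineering 20, 307–336.

Fiechtner, L.-B., Blanchet, J., 2025. Wasserstein distributionally robust regret optimization. arXiv:2504.10796.

Gao, R., Kleywegt, A. J., 2023. Distributionally robust stochastic optimization with Wasserstein distance. Mathematics of Operations Research 48 (2), 603–655.

Gouveia, J., Parrilo, P. A., Thomas, R. R., 2013. Lifts of convex sets and cone factorizations. Mathematics of Operations Research 38 (2), 248–264.

Gritzmann, P., Sturmfels, B., 1993. Minkowski addition of polytopes: Computational complexity and applications to Gröbner bases. SIAM Journal on Discrete Mathematics 6 (2), 246–269.

Grötschel, M., Lovász, L., Schrijver, A., 1988. Geometric Algorithms and Combinatorial Optimization. Springer.

Guo, S., Xu, H., Zhang, L., 2017. Probability approximation schemes for stochastic programs with distributionally robust second-order dominance constraints. Optimization Methods and Software 32 (4), 770–789.

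Hadar, J., Russell, W. R., 1969. Rules for ordering uncertain prospects. The American Economic Review 59 (1), 25–34.

Hsieh, C.-H., Gan, R., 2026. Certified high-dimensional Wasserstein robust portfolio optimization. arXiv:2608.07032.

Impagliazzo, R., Paturi, R., Zane, F., 2001. Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63 (4), 512–530.

Kozmík, K., 2019. Robust approaches in portfolio optimization with stochastic dominance. Master's thesis, Charles University.

Lassez, C., Lassez, J.-L., 1992. Quantifier elimination for conjunctions of linear constraints via a convex hull algorithm. In: Symbolic and Numerical Computation for Artificial Intelligence. Academic Press.

Lee, J. R., Raghavendra, P., Steurer, D., 2015. Lower bounds on the size of semidefinite programming relaxations. In: Proceedings of STOC. arXiv:1411.6317.

Matsui, T., 1996. NP-hardness of linear multiplicative programming and related problems. Journal of Global Optimization 9, 113–119.

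Mei, Y., Liu, J., Chen, Z., 2022. Distributionally robust second-order stochastic dominance constrained optimization with Wasserstein ball. SIAM Journal on Optimization 32 (2), 715–738.

Mohajerin Esfahani, P., Kuhn, D., 2018. Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. Mathematical Programming 171, 115–166.

Onn, S., Rothblum, U. G., 2004. Convex combinatorial optimization. Discrete & Computational Geometry 32, 549–566.

Pardalos, P. M., Vavasis, S. A., 1991. Quadratic programming with one negative eigenvalue is NP-hard. Journal of Global Optimization 1, 15–22.

Pătraşcu, M., Williams, R., 2010. On the possibility of faster SAT algorithms. In: Proceedings of SODA, pp. 1065–1075.

Peng, C., Delage, E., 2024. Data-driven optimization with distributionally robust second order stochastic dominance constraints. Operations Research 72 (3), 1298–1316.

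Schrijver, A., 1986. Theory of Linear and Integer Programming. Wiley.

Sehgal, R., Mehra, A., 2020. Robust portfolio optimization with second order stochastic dominance constraints. Computers & Industrial Engineering 144, 106396.

## Appendix A: Proofs

### A.1. Proof of Lemma 1

For fixed $\boldsymbol\xi\in\Xi$, the largest admissible $y\le t$ is $\min\{f_0(\boldsymbol\xi),t\}$, and the smallest admissible $d$ is $\|\boldsymbol\xi-\hat{\boldsymbol\xi}_i\|$. The $i$-th maximum in (2) is therefore the maximum of the gain minus $\lambda d$, taken over $n\in[N+1]$ and over the nonempty set $\mathcal Q_i\cap\{y\le t\}$.

Fix $n$. This objective and the constraint $y\le t$ depend on a point only through its image in $\mathcal S_{in}(\boldsymbol x)$. We may thus replace $\mathcal Q_i$ by $\operatorname{conv}\mathcal V_{in}$. In terms of convex weights, we obtain a linear program over a simplex cut by one half-space. An optimal vertex is either a vertex of the simplex, or a point where the hyperplane $y=t$ crosses an edge. These are the two kinds of tracks. Conversely, every track defined at $t$ gives a point of $\mathcal Q_i\cap\{y\le t\}$. This proves (4).

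By (4), $H(\boldsymbol x,t,\cdot)$ is piecewise affine with finitely many pieces. By (2), it is bounded below on $[0,\infty)$. It therefore attains its infimum. □

### A.2. Proof of Theorem 1

Fix $\boldsymbol x$ and $t\in\mathcal T$. By Lemma 1, $L(\boldsymbol x,t)\le\phi$ if and only if

$$\exists\lambda\ge0:\qquad G_\sigma\le\lambda d_\sigma\quad\text{for all }\sigma\text{ with }t\in J_\sigma. \tag{7}$$

We eliminate $\lambda$ by the Fourier–Motzkin argument. Condition (7) implies (5a) at $t$. It also implies (5b), by adding the inequalities for $\sigma$ and $\tau$ with the nonnegative weights $d_\tau$ and $-d_\sigma$.

Conversely, suppose that (5) holds at $t$. Let $\lambda$ be the largest of zero and the ratios $G_\tau/d_\tau$ with $t\in J_\tau$ and $d_\tau>0$. The inequality in (7) then holds whenever $d_\sigma>0$. When $d_\sigma\le0$, it follows from (5a) if $\lambda=0$, and from (5b) with a maximizing $\tau$ otherwise. Thus $V(\boldsymbol x)\le\phi$ is equivalent to (5).

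It remains to eliminate $t$. For $t=(1-\theta)t_k^-+\theta t_k^+$, we have

$$R_k(\boldsymbol x,t)=(1-\theta)^2R_k^-+2\theta(1-\theta)R_k^0+\theta^2R_k^+,$$

since the two quadratics agree at $\theta=0,\frac12,1$. Nonpositivity on $[0,1]$ requires $R_k^\pm\le0$. Given this, it is equivalent to

$$2R_k^0\le\inf_{0<\theta<1}\Big\{\frac{1-\theta}{\theta}|R_k^-|+\frac{\theta}{1-\theta}|R_k^+|\Big\}=2\sqrt{R_k^-R_k^+}.$$

The cone constraint in (6) says exactly that $R_k^\pm\le0$ and $\omega_k^2\le R_k^-R_k^+$. The theorem follows. □

### A.3. Proof of Lemma 2

Put $k:=r+N_0$. We prove one bound with exponent $O(m)$ and one with exponent $O(k)$.

*The bound in terms of $m$.* For the $\ell_1$ norm, introduce variables $e_j\ge|\xi_j-\hat\xi_{ij}|$ with $\sum_je_j\le d$. For either norm, $\mathcal Q_i$ is then a projection of a polytope $\tilde{\mathcal Q}_i$ with at most $2m+2$ variables and $4m+k+3$ inequalities. Every vertex of a shadow is the image of a vertex of $\tilde{\mathcal Q}_i$. There are thus at most $(4m+k+3)^{2m+2}$ of them.

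*The bound in terms of $k$.* Let

$$\mathcal E:=\{(\boldsymbol\xi,d):\boldsymbol\xi^-\le\boldsymbol\xi\le\boldsymbol\xi^+,\ \|\boldsymbol\xi-\hat{\boldsymbol\xi}_i\|\le d\le D\}.$$

The polytope $\mathcal Q_i$ is cut out of $\mathcal E\times\mathcal T$ by the $k$ inequalities $\boldsymbol A\boldsymbol\xi\le\boldsymbol h$ and $y\le\boldsymbol a_l^{0\top}\boldsymbol\xi+b_l^0$.

A vertex of the shadow is the unique maximizer of some linear function. Its preimage is the optimal set of the corresponding linear program over $\mathcal Q_i$. Dualize the $k$ inequalities with optimal multipliers $\boldsymbol\mu\ge0$. Up to a constant, the Lagrangian is $\boldsymbol w^\top\boldsymbol\xi+\gamma d+\gamma'y$. Here $\boldsymbol w$ lies in the span of $\boldsymbol a_n(\boldsymbol x)$, the rows of $\boldsymbol A$, and the vectors $\boldsymbol a_l^0$. This is a fixed space of dimension at most $k+1$.

By complementary slackness, the preimage consists of the points of $\mathcal Q_i$ that maximize the Lagrangian over $\mathcal E\times\mathcal T$ and are tight on the support of $\boldsymbol\mu$. The vertex is therefore determined by the support of $\boldsymbol\mu$, the sign of $\gamma'$, and the face of $\mathcal E$ that maximizes $\boldsymbol w^\top\boldsymbol\xi+\gamma d$. We count these faces.

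- For $\ell_1$ and $\gamma\ge0$, the face is determined by the signs of $\gamma$ and of the $w_j$.
- For $\ell_1$ and $\gamma<0$, we have $d=\|\boldsymbol\xi-\hat{\boldsymbol\xi}_i\|_1$ on the face. Each $\xi_j$ then maximizes a concave function with slopes $w_j-\gamma$ and $w_j+\gamma$ and a kink at $\hat\xi_{ij}$. The signs of these slopes determine the face.
- For $\ell_\infty$, the slice of $\mathcal E$ at a fixed $d$ is a box, and its maximizers are determined by the signs of the $w_j$. The optimal value on the slice is concave and piecewise affine in $d$. The optimal values of $d$ form an interval whose endpoints are among the $2m+2$ numbers $0$, $D$, $\xi_j^+-\hat\xi_{ij}$, and $\hat\xi_{ij}-\xi_j^-$.

On a space of dimension $q$, a collection of $p$ linear forms has at most $\sum_{j\le q}2^j\binom pj\le(2p+1)^q$ sign vectors. This is the usual bound on the number of faces of a hyperplane arrangement. Applying it to the $3m+1$ forms $\gamma$, $w_j$, and $w_j\pm\gamma$ shows that the shadow has at most

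$$3\cdot2^k(2m+2)^2(6m+3)^{k+2}$$

vertices.

*Enumeration.* The endpoints of $\mathcal T$ are computable by linear programming, so $\tilde{\mathcal Q}_i$ has an explicit description of polynomial size. Start with the lexicographically largest point of the shadow, which is a vertex. Given the vertices found so far, describe their convex hull in $\mathbb R^3$ by polynomially many inequalities. Maximize the left-hand side of each over the shadow, by linear programming over $\tilde{\mathcal Q}_i$.

If no inequality is violated, all vertices have been found. Otherwise, the lexicographically largest maximizer for a violated inequality is a new vertex. We store as its preimage the projection to $\mathcal Q_i$ of a vertex of $\tilde{\mathcal Q}_i$, which has polynomial length. The total work is polynomial in $I$ and in the number of shadow vertices. □

### A.4. Proof of Theorem 2

*Part (a).* By Lemma 2, there are $I^{O(\kappa)}$ tracks and candidate multipliers, all with coefficients of polynomial length.

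For fixed $t$, the smallest minimizer of (4) over $\lambda\ge0$ is zero or a kink. At a kink, two tracks of one observation with different values of $d_j(t)$ tie. Hence $L(\boldsymbol x,t)\le\phi$ if and only if some candidate is defined and nonnegative at $t$ and satisfies $H(\boldsymbol x,t,\lambda(t))\le\phi$.

Write a candidate as $P(t)/S(t)$ with $P$ and $S$ affine, using $0/1$ for the zero candidate. Mark the endpoints of $\mathcal T$ and of all the intervals $J_j$. Also mark the roots in $\mathcal T$ of $P$, of $S$, and of all the polynomials

$$S\cdot(G_j-G_{j'})-P\cdot(d_j-d_{j'}),\qquad j,j'\in\mathcal J_i,\ i\in[M].$$

Identically zero polynomials are ignored. Between consecutive marks, the sets $\mathcal J_i(t)$ and the ordering of the terms in each maximum of (4) are constant. There, $S\cdot(H(\boldsymbol x,t,P/S)-\phi)$ is a single polynomial of degree at most two. It is found by identifying the maximizing tracks at one rational point. Mark its roots as well, and pool the marks of all candidates. This carries out Step 3.

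All marks are roots of rational polynomials of degree at most two and of polynomial length. They can therefore be sorted, and separated by rationals of polynomial length, in time $I^{O(\kappa)}$. The truth of $L(\boldsymbol x,t)\le\phi$ is constant between consecutive marks. Since $L$ is continuous, the marks need no separate test, unless $\mathcal T$ is the single point $t_{\min}$. Thus Step 4 decides whether $V(\boldsymbol x)\le\phi$.

Suppose that a test fails at $t$. The linear programming dual of minimizing (4) gives rational weights $p_j\ge0$ with

$$\sum_{j\in\mathcal J_i(t)}p_j=\frac1M\quad\forall i,\qquad\sum_jp_jd_j(t)\le\epsilon,\qquad\sum_jp_jG_j(\boldsymbol x,t)=L(\boldsymbol x,t)>\phi.$$

The distribution with mass $p_j$ at $\boldsymbol\xi_j(t)$ belongs to $\mathcal P$. Since $y_j(t)\le\min\{f_0(\boldsymbol\xi_j(t)),t\}$, we have $G_j(\boldsymbol x',t)\le g(\boldsymbol x',\boldsymbol\xi_j(t),t)$ for every $\boldsymbol x'$. This distribution therefore violates the constraint at $\boldsymbol x$. Moreover, the linear inequality $\sum_jp_jG_j(\boldsymbol x',t)\le\phi$ holds on $\{V\le\phi\}$ and fails at $\boldsymbol x'=\boldsymbol x$.

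*Part (c).* If $\mathcal X$ is a point, use (a). Otherwise, eliminate variables so that $\mathcal X$ is full-dimensional. This changes $\varrho$ by a factor of at most $2^{\mathrm{poly}(I)}$. Standard bounds for rational polytopes give a computable $B=2^{\mathrm{poly}(I)}$ with the following properties: $\mathcal X$ contains a ball of radius $1/B$, it lies within distance $B$ of the origin, and both $\boldsymbol c^\top\boldsymbol x$ and $V$ vary by at most $B$ on it. For $V$, this uses $|g|\le|f-f_0|$.

We use the central-cut ellipsoid method (Grötschel et al. 1988, Theorem 3.2.1). It takes an exact separation oracle for a closed convex subset of the ball of radius $B$, and a number $\nu>0$. It returns either a point accepted by the oracle, or an enclosing ellipsoid of volume at most $\nu$. The number and length of its queries are polynomial in the dimension, $\log B$, and $\log(1/\nu)$.

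Part (a) supplies such an oracle for

$$\mathcal F_\zeta:=\{\boldsymbol x\in\mathcal X:V(\boldsymbol x)\le\phi,\ \boldsymbol c^\top\boldsymbol x\le\zeta\}.$$

(A violated inequality with zero normal shows directly that this set is empty.) Shrink the promised ball toward an optimal solution by the factor $\delta/(2B)$. This shows that $\mathcal F_\zeta$ contains a ball of radius $\varrho\delta/(2B)$ whenever $\zeta\ge\mathrm{OPT}+\delta/2$. Choose $\nu$ below the volume of that ball. Each run then either finds a point of $\mathcal F_\zeta$ or proves that $\zeta<\mathrm{OPT}+\delta/2$.

A first run at $\zeta=\max_{\mathcal X}\boldsymbol c^\top\boldsymbol x$ finds a feasible point. Starting with the lower level $\min_{\mathcal X}\boldsymbol c^\top\boldsymbol x$, bisect until the two levels differ by at most $\delta/2$. The point found at the upper level is feasible and costs at most $\mathrm{OPT}+\delta$.

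*Part (b).* Suppose that (1) has a feasible point. Shrinking $\mathcal X$ toward it by the factor $\delta/B$ gives, by convexity, a ball of radius $\delta/B^2$ in $\mathcal X$ on which $V\le\phi+\delta$. Run the procedure of (c) with this radius and with tolerance $\phi+\delta$. If the first run finds no point, then (1) is infeasible. Otherwise, the output satisfies $V\le\phi+\delta$. Its cost bound follows from (c) when (1) is feasible, and is vacuous when $\mathrm{OPT}=+\infty$. □

### A.5. Proof of Corollary 1

Here $\kappa=1$ and $V(\boldsymbol x_0)=0$. Shrinking $\mathcal X$ toward $\boldsymbol x_0$ by the factor $\min\{1,\phi/B\}$ gives a set of feasible decisions. Thus Theorem 2(c) applies with $\log(1/\varrho)$ polynomial in $I$. □

### A.6. Proof of Lemma 3

We suppress $\boldsymbol x$. Put $\chi:=1$ for the $\ell_1$ norm and $\chi:=0$ for the $\ell_\infty$ norm. Write $\boldsymbol\xi=(\boldsymbol z,\rho,e)$, $\theta:=\mathbf 1^\top\boldsymbol z$, and $d:=2\theta-w(\boldsymbol z)$. Define $\Xi$ by the bounds $z_j,\rho\in[0,1]$ and $e\in[0,10]$, together with

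$$\boldsymbol C\boldsymbol z\le0,\qquad\theta+\rho\le1,\qquad e=d+10\rho-\chi(\theta+\rho).$$

The observations are $\hat{\boldsymbol\xi}_1=\mathbf 0$ and $\hat{\boldsymbol\xi}_2=(\mathbf 0,1,10-\chi)$. The performance functions are

$$f_0:=u(\boldsymbol z)-5\rho,\qquad f:=2(1-\theta)+s(\boldsymbol z)-d-6\rho.$$

On $\Xi$, homogeneity gives $0\le u\le\theta\le d\le2\theta$ and $|s|\le\theta$. It follows that $f_0\le1$, that $f\ge2-5\theta-6\rho\ge-4$, and that

$$\|\boldsymbol\xi-\hat{\boldsymbol\xi}_1\|=d+10\rho,\qquad\|\boldsymbol\xi-\hat{\boldsymbol\xi}_2\|\ge10-\chi-e\ge8(1-\rho).$$

For $\boldsymbol z\in\mathcal Z$, let $\boldsymbol\xi_{\boldsymbol z}$ be the corresponding point of $\Xi$ with $\rho=0$. There $f=s-d\le0$. At $t=u(\boldsymbol z)\in[0,1]$, we therefore have

$$g(\boldsymbol\xi_{\boldsymbol z},t)=t-s+d,\qquad g(\hat{\boldsymbol\xi}_1,t)=-t,\qquad g(\hat{\boldsymbol\xi}_2,t)=-1. \tag{8}$$

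*Claim 2.* Move a fraction $1/d$ of the mass at $\hat{\boldsymbol\xi}_1$ to $\boldsymbol\xi_{\boldsymbol z}$, where $d=2-w\in[1,2]$. The transportation cost is $1/2$. By (8), the expected value of $g$ is

$$\frac12\Big[\frac{t-s+d}d-\Big(1-\frac1d\Big)t-1\Big]=\frac{uw-s}{2d}\ge\frac\Delta4.$$

*Claim 1.* For $t\le-4$, we have $g\le0$ everywhere. Since $t_{\max}\le1$, it remains to treat $t\in[-4,1]$. Choose $\lambda:=1+t^+$. We show that the two maxima in (2) are at most $-t^+$ and $-1$, respectively. This gives $H\le0$.

For the second observation,

$$g\le f_0+4\le-1+6(1-\rho)\le-1+\lambda\|\boldsymbol\xi-\hat{\boldsymbol\xi}_2\|.$$

For the first observation, setting $\rho$ to zero while keeping $\boldsymbol z$ lowers $g$ by at most $6\rho$ and lowers the distance by $10\rho$. We may thus assume that $\rho=0$. Then $f_0\ge0$, so $g(\boldsymbol\xi,t)\le g(\boldsymbol\xi,t^+)$, and we may also assume that $t\in[0,1]$. We must show that

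$$\Phi:=g+t-\lambda d=\min\{u,t\}+(t-f)^+-(1+t)d\le0.$$

If $f\ge t$, then $\Phi\le u-d\le0$. Otherwise $\theta>0$. Let $\bar u,\bar w,\bar s$ be the values of the three forms at $\boldsymbol z/\theta\in\mathcal Z$. Using $\min\{\theta\bar u,t\}\le\theta\min\{\bar u,t\}+(1-\theta)t$, we obtain

$$\Phi\le\theta\big[\min\{\bar u,t\}-(1-\bar w)t-\bar s\big]-2(1-\theta)(1-t).$$

Finally, $\min\{\bar u,t\}\le\bar w\bar u+(1-\bar w)t$. Hence $\Phi\le\theta(\bar u\bar w-\bar s)\le0$. □

### A.7. Proof of Proposition 1

Apply Lemma 3 with $\mathcal X=[0,1]^2$, $\mathcal Z=\{\boldsymbol z\in\mathbb R^2_+:z_1+z_2=1\}$, $u=z_1$, $w=z_2$, and $s=x_1z_1+x_2z_2$. A decision is feasible exactly when $x_1/z_2+x_2/z_1\ge1$ for all positive $\boldsymbol z\in\mathcal Z$. By the Cauchy–Schwarz inequality, the infimum of the left-hand side is $(\sqrt{x_1}+\sqrt{x_2})^2$. This identifies the feasible set. It is not polyhedral, so it is not a projection of a polyhedron.

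Now let $\boldsymbol x=(1/4+\delta,1/4)$ satisfy (3). Then $\delta\ge0$, since (3) implies feasibility. Let $t\in(0,1]$ lie in a cell with multiplier $\lambda$, and take $\boldsymbol z=(t,1-t)$. At this point, $d=1+t$ and $s=1/4+\delta t$.

Bound the second maximum in (2) from below by its value at $\hat{\boldsymbol\xi}_2$. Bound the first by its value at $\hat{\boldsymbol\xi}_1$, and then by its value at $\boldsymbol\xi_{\boldsymbol z}$. With (8), the inequality $H\le0$ gives

$$\lambda\le1+t\qquad\text{and}\qquad\lambda\ge2-\delta-\frac1{4t}.$$

Any two points $t\le t'$ of the same cell in $(0,1]$ must therefore satisfy

$$t'-t\le\delta+\frac{(t'-1/2)^2}{t'}.$$

Put $h:=1/(4K)$. Each cell meets $[1/2,1/2+h]$ in a set of diameter at most $\delta+2h^2$. Hence $h\le K(\delta+2h^2)$, which is $\delta\ge1/(8K^2)$. □

### A.8. Proof of Theorem 3

We first construct a polytope that encodes $n^k$ digit strings with only $2k$ equations. Given $k\ge1$ and $n\ge2$, put $B_j:=(4n)^j$. Let $\pi_j$ be a probability distribution of a pair $(\alpha,\beta)\in\{0,\dots,n-1\}\times\{0,B_j/4\}$, with expectation $\mathbb E_j$. Let $\Pi$ be the polytope of all $(\pi_1,\dots,\pi_k)$ such that

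$$\mathbb E_j[\beta]=\sum_{l<j}B_l\,\mathbb E_l[\alpha]\qquad\forall j\in[k]. \tag{9}$$

With $\Gamma:=2nB_k$ and $\eta:=\Gamma^{-2}$, define the linear forms

$$u:=\frac1\Gamma\sum_jB_j\mathbb E_j[\alpha],\qquad s_0:=\eta\sum_j\mathbb E_j[B_j^2\alpha^2+2B_j\alpha\beta].$$

**Lemma 4.** *On $\Pi$, we have $u,s_0\in[0,1/2]$ and $s_0-u^2\ge\eta\sum_j\operatorname{Var}_j(\alpha)$. For every string in $\{0,\dots,n-1\}^k$, some point of $\Pi$ has these digits with probability one, and there $s_0=u^2$.*

**Proof of Lemma 4.** We have $(n-1)\sum_{l<j}B_l\le B_j/4$. So (9) can be met for any digit string, and $u\le nB_k/\Gamma=1/2$. Also $s_0\le\eta n^2\sum_jB_j^2\le1/2$. Expanding $u^2$ and using (9) gives

$$s_0-u^2=\eta\sum_j\big[B_j^2\operatorname{Var}_j(\alpha)+2B_j\operatorname{Cov}_j(\alpha,\beta)\big],$$

which vanishes for deterministic digits. Let $(\alpha',\beta')$ be an independent copy of $(\alpha,\beta)$. Since the digits are integers, $|\alpha-\alpha'|\le(\alpha-\alpha')^2$. Therefore

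$$|\operatorname{Cov}_j(\alpha,\beta)|=\tfrac12\big|\mathbb E_j[(\alpha-\alpha')(\beta-\beta')]\big|\le\tfrac14B_j\operatorname{Var}_j(\alpha).$$

Each bracket is thus at least $\frac12B_j^2\operatorname{Var}_j(\alpha)\ge\operatorname{Var}_j(\alpha)$. □

The polytopes below have nonnegative coordinates with a constant sum. After scaling, and homogenizing the constraints and affine functions, they have the form required by Lemma 3.

*The reduction for an affine reference.* Consider integers $\nu_j(\alpha)\in[0,W]$, where $j\in[k]$, $0\le\alpha<n$, and $W\ge1$. The question is whether some digit string satisfies $\sum_j\nu_j(\alpha_j)=\nu_0$, for a given integer $\nu_0$. For $n=2$, this includes the NP-complete problem SUBSET SUM.

Add the equation $\sum_j\mathbb E_j[\nu_j(\alpha)]=\nu_0$ to $\Pi$. If a solution string exists, the resulting polytope has a point with $s_0=u^2$. Suppose that none exists. Take any point of the polytope and draw the $k$ digits independently. The sum $\sum_j\nu_j(\alpha_j)$ is an integer that has mean $\nu_0$ and never equals $\nu_0$. Hence

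$$1\le\sum_j\operatorname{Var}_j(\nu_j(\alpha))\le W^2\sum_j\operatorname{Var}_j(\alpha).$$

Lemma 4 then gives $s_0-u^2\ge\Delta:=\eta/W^2$.

Apply Lemma 3 with $w=u$, $s=s_0-\Delta$, and a singleton $\mathcal X$. The resulting instance has $N_0=1$ and $r\le4k+5$. It satisfies $V\ge\Delta/4$ if a solution string exists, and $V\le0$ otherwise.

*The reduction for a box support.* Let $\Xi'$ be the bounding box of this instance, and put $\psi(\boldsymbol\xi):=\|(\boldsymbol A\boldsymbol\xi-\boldsymbol h)^+\|_\infty$. Hoffman's bound for rational systems (Schrijver 1986, Theorem 10.5) gives a computable $C=2^{\mathrm{poly}(I)}$ such that each $\boldsymbol\xi\in\Xi'$ is within distance $C\psi(\boldsymbol\xi)$ of $\Xi$. Let $\Lambda\ge1$ be a bound of polynomial length on $|f|$ and $|f_0|$ over $\Xi'$, and on their Lipschitz constants. Set $\gamma:=\Delta/(80\Lambda)$, and define an instance on $\Xi'$ by

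$$f':=f+\Lambda\gamma,\qquad f_0':=f_0-\Lambda\gamma-\frac{4\Lambda C}\gamma\psi,\qquad\epsilon':=\frac12-\gamma.$$

Its reference is concave, with at most $4k+6$ affine pieces. We mark its other quantities with primes.

Suppose that no solution string exists. For $t<-\Lambda$, we have $g'\le0$. For $t\ge-\Lambda$, there are two kinds of points $\boldsymbol\xi\in\Xi'$.

- If $\psi(\boldsymbol\xi)\le\gamma/C$, choose $\bar{\boldsymbol\xi}\in\Xi$ within distance $\gamma$. Then $f'(\boldsymbol\xi)\ge f(\bar{\boldsymbol\xi})$ and $f_0'(\boldsymbol\xi)\le f_0(\bar{\boldsymbol\xi})$, so $g'(\boldsymbol\xi,t)\le g(\bar{\boldsymbol\xi},t)$.
- Otherwise $f_0'(\boldsymbol\xi)\le-3\Lambda$, so $g'(\boldsymbol\xi,t)\le-2\Lambda\le g(\hat{\boldsymbol\xi}_i,t)$ for both observations.

Each maximum in (2) thus increases by at most $\lambda\gamma$. The smaller radius offsets this increase, so $H'\le H$ for these $t$. Hence $V'\le0$.

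Suppose that a solution string exists. Take the distribution $\mathbb P$ and the threshold from Claim 2 of Lemma 3. The mixture $(1-2\gamma)\mathbb P+2\gamma\hat{\mathbb P}$ has transportation cost at most $\epsilon'$. On $\Xi$, we have $|g|\le2\Lambda$ and $g'\ge g-2\Lambda\gamma$. Hence $V'\ge\Delta/4-10\Lambda\gamma=\Delta/8$.

*Part (a).* The two reductions prove coNP-hardness. An algorithm with the guarantee of Theorem 2(b), run with $\delta=\Delta/16$, also distinguishes their two cases, and $\log(1/\Delta)$ is polynomially bounded.

For membership in coNP, suppose that $V(\boldsymbol x)>0$. Some quadratic in (5) then has a positive maximum on its interval. The maximum is attained at an endpoint or a stationary point, hence at a rational $t$ of polynomial length. For (5a), the selection $\sigma$ defines a violating distribution in $\mathcal P$. For (5b), mix the distributions of $\sigma$ and $\tau$ with weights proportional to $d_\tau(t)$ and $-d_\sigma(t)$. These weights are not both zero, and the mixture belongs to $\mathcal P$ and violates the constraint. The threshold and the transportation plan, which has at most $2M$ atoms, form a certificate that can be checked in polynomial time.

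*Part (b).* Combine the sparsification lemma (Impagliazzo et al. 2001) with the standard reduction from 3-SAT to SUBSET SUM, which uses two integers per variable and per clause. Under ETH, this gives $c_0>0$ such that SUBSET SUM with $q$ integers of $O(q)$ bits cannot be solved in time $O(2^{c_0q})$.

Put $k:=\lfloor(k_0-6)/4\rfloor$. Pad with zeros and split the integers into $k$ equal groups. Let $\nu_j$ list the $n=2^{q/k}$ subset sums of group $j$. Both reductions produce instances with $r+N_0\le4k+6\le k_0$. Their length and construction time are $(q2^{q/k})^{O(1)}$, with an absolute exponent. An $O(I^{ck_0})$ algorithm would thus solve SUBSET SUM in time $2^{O(c+1/k)q}\,\mathrm{poly}(q)$. This is impossible for small $c$ and large $k_0$.

*Part (c).* Take $n=2$ and write $\mu_j:=\mathbb E_j[\alpha]$. For $j<l$, add to $\Pi$ a variable $\omega_{jl}$ with

$$|\mu_j-\mu_l|\le\omega_{jl}\le\min\{\mu_j+\mu_l,\ 2-\mu_j-\mu_l\}.$$

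Add also its complement $1-\omega_{jl}$, which keeps the coordinate sum constant. Apply Lemma 3 with $\mathcal X=[-1,1]^{\binom k2}$, $w=u$, and

$$s:=s_0+\frac{\eta}{4k^2}\Big(1-\sum_{j<l}x_{jl}(1-2\omega_{jl})\Big),$$

which satisfies $|s|\le1$. We claim that the feasible set is

$$\mathcal C^\circ:=\Big\{\boldsymbol x:\ \sum_{j<l}x_{jl}\varsigma_j\varsigma_l\le1\quad\forall\boldsymbol\varsigma\in\{-1,1\}^k\Big\}.$$

At a point with deterministic digits $\alpha_j$, we have $s_0=u^2$ and $1-2\omega_{jl}=\varsigma_j\varsigma_l$, where $\varsigma_j=1-2\alpha_j$. Every feasible decision therefore belongs to $\mathcal C^\circ$.

Conversely, let $\boldsymbol x\in\mathcal C^\circ$. Averaging its inequalities over the sign vectors with a fixed value of $\varsigma_j\varsigma_l$ gives $|x_{jl}|\le1$, so $\boldsymbol x\in\mathcal X$. At any point of the polytope, round $\mu_j$ to a nearest $\bar\alpha_j\in\{0,1\}$. Then

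$$|\mu_j-\bar\alpha_j|\le2\operatorname{Var}_j(\alpha),\qquad\big|\omega_{jl}-|\bar\alpha_j-\bar\alpha_l|\big|\le|\mu_j-\bar\alpha_j|+|\mu_l-\bar\alpha_l|.$$

The parenthesis in the definition of $s$ is therefore at least $-4(k-1)\sum_j\operatorname{Var}_j(\alpha)$. Lemma 4 gives $s\ge u^2$, which proves the claim.

The bounded set $\mathcal C^\circ$ is the polar of $\operatorname{conv}\{(\varsigma_j\varsigma_l)_{j<l}\}$, an affine copy of the cut polytope. The least order of a semidefinite lift of a polytope equals the positive semidefinite rank of its slack matrix (Gouveia et al. 2013). Polarity transposes this matrix and so preserves that rank. For the cut polytope on $k$ nodes, the rank is $2^{\Omega(k^{2/13})}$ (Lee et al. 2015, Corollary 1.2). □
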